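\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ua}{\underline a}
\newcommand{\ud}{\underline d}
\newcommand{\ue}{\underline e}
\newcommand{\ui}{\underline i}
\newcommand{\uj}{\underline j}
\newcommand{\us}{\underline s}
\newcommand{\uu}{\underline u}
\newcommand{\uv}{\underline v}
\newcommand{\ux}{\underline x}
\newcommand{\uy}{\underline y}
\newcommand{\uz}{\underline z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\nullv}{\mathsf{undef}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\APre}{\widetilde{\mathit{Pre}}}
\newcommand{\breach}{\ensuremath{\mathsf{BReach}}}
\newcommand{\safe}{\texttt{SAFE}}
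\newcommand{\unsafe}{\texttt{UNSAFE}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

\title{Relational Action Bases:\\ Short Proofs for Safety Verification and Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational action bases (RABs) model processes that update an unbounded memory while consulting a read-only database with arithmetic. Ghilardi, Gianola, Montali and Rivkin verify their safety by an approximate backward search, and show that it never raises an alarm when a safety universal invariant exists. We give a shorter proof of this theorem, which uses nothing about covers (uniform interpolants) beyond their definition. The same lemma shows that the search detects every unsafe system and that, without universal guards, all its alarms are real. We also prove effectiveness directly. No diagrams, compactness, model completions or combination theorems are used: we import only quantifier elimination and decidability for linear arithmetic. Two conventions needed by the original statements are made explicit. Integer arithmetic has divisibility predicates, and either memory sorts may be empty or each transition binds an index of every memory sort.
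\end{abstract}

\section{Introduction}

A process that works on relational data has infinitely many states, and one usually wants it to be safe for every content of its database. Backward reachability for array-based systems \cite{GR10} approaches this problem by computing, as formulae, the iterated preimages of the unsafe states. For the \emph{relational action bases} (RABs) of \cite{RAB22,RAB23}, a preimage contains two kinds of quantifiers that obstruct the iteration: \textit{(i)}~universal quantifiers over memory indexes, and \textit{(ii)}~existential quantifiers over data.

Each kind has its own line of research. Universal guards can be weakened, as in monotonic abstraction \cite{ADHR09} and in the relativization of \cite{AGPRR12}. Data quantifiers can be removed by computing \emph{covers} \cite{GM08}, a step that has been justified through model completions \cite{MSCS20,JAR21}. The procedure \breach{} of \cite{RAB22} combines the two: it instantiates the guards and then takes a cover. Both steps may enlarge the set of states. The key theorem of that paper says that, even so, the computed states never meet a safety universal invariant. Its other two theorems say that \breach{} is effective, partially sound and complete, and that it is sound when there are no universal guards.

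Our first contribution is a simpler proof of the key theorem (Theorem~\ref{thm:inv}). We instantiate the invariant at the same indexes as the guard. It then becomes quantifier-free, and by definition a quantifier-free formula consistent with a cover is consistent with the covered formula. This is the content of Lemma~\ref{lem:transfer}. Second, we obtain soundness without universal guards (Theorem~\ref{thm:sound}) from the same lemma, with an initial segment of a run in the place of the invariant. Last, we decide the satisfiability tests and compute the covers by elementary constructions, so that effectiveness (Theorem~\ref{thm:partial}) rests on linear arithmetic alone. The theorems have the numbering and the scope that they have in \cite{RAB22}. We spell out two conventions without which they would fail, one on divisibility predicates (Section~\ref{sec:prelim}) and one on empty memory sorts (Section~\ref{sec:trans}).

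The ingredients have precedents. Lemma~\ref{lem:inst} is the usual instantiation argument for array-based systems \cite{GR10}. That an abstract counterexample excludes universal invariants was shown for property-directed reachability in \cite{KBIRS17}, and is a general feature of best abstract transformers \cite{CC79}. Closest to our argument is \cite{SS18}, where instantiation followed by quantifier elimination is shown to give a weakest universal constraint; an analogue of Theorem~\ref{thm:inv} is derived from this in \cite[Lemma~8]{PS19}. Those results concern local extensions of a base theory with quantifier elimination, whereas the theory of an RAB in general has only covers. Our cover construction adapts the unary case of the tableau algorithm of \cite{GGK22}, and treats arithmetic in the spirit of the tame combinations of \cite{JAR22}. We claim no new algorithm.

\section{The Role of Model Extensions}

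The proofs in \cite{RAB22} interpret a cover semantically, as saying that the eliminated data exist in some larger database. We list where this is used and what replaces it.

\runin{Invariants.}
The original proof takes a model of both the invariant and an approximate preimage. It enlarges the database by the Cover-by-Extensions Lemma of \cite{JAR21}, which rests on diagrams and compactness. It then shrinks the memory, and argues that the two constructions are compatible. We keep only the shrinking.

\runin{Absence of spurious traces.}
Along a run, the database may have to be enlarged at every step. For this, the original proof refers to the argument of \cite{MSCS20}, which moves the run into a model of the model completion. We transfer only the satisfiability of a formula from one step to the next, so the models at different steps need not be related.

\runin{Effectiveness.}
The original proof cites the superposition-based cover algorithm of \cite{JAR21}, the combination theorem of \cite{JAR22} and the decision procedure of \cite{MSCS20}. We replace these by two explicit constructions: one cuts a database down to bounded size, and the other adds finitely many elements to it. The argument for Theorem~\ref{thm:inv} uses neither.

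\section{Preliminaries}\label{sec:prelim}

We work in many-sorted first-order logic with equality, and underline tuples. Formulae may have free unary function variables. A \emph{model} of a formula is a model of the background theory $T$, with values for the variables under discussion, in which the formula is true. Satisfiability, implication and equivalence refer to such models. Bound variables are renamed whenever a clash would arise.

A \emph{case-defined} term is built by if-then-else with quantifier-free conditions. An atom containing such terms unfolds into a quantifier-free formula. We write $b=\lambda y.G$ for $\forall y\,(b(y)=G)$.

Let $\chi(\ud,\uy)$ be quantifier-free. A \emph{cover} of $\exists\ud\,\chi$ is a quantifier-free consequence $\theta(\uy)$ of $\chi$ that implies every quantifier-free consequence of $\chi$ in which $\ud$ does not occur. By contraposition, the last requirement says that, for every quantifier-free $\rho$ without $\ud$,
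\begin{equation}\label{eq:cover}
\theta\wedge\rho\text{ is satisfiable}\quad\Longrightarrow\quad\chi\wedge\rho\text{ is satisfiable.}\tag{C}
\end{equation}
Equivalent existential formulae have the same covers, and a disjunction of covers is a cover of the disjunction.

By \emph{linear arithmetic} we mean either linear real arithmetic, or linear integer arithmetic with predicates for divisibility by each positive integer. (Without these predicates, $\exists d\,(y=2d)$ has no cover.) The only external result that we use is classical: both theories are decidable, and in both one can compute a quantifier-free equivalent of any formula \cite[Ch.~7]{BM07}.

\section{Relational Action Bases}

This section recalls the model of \cite{RAB22}.

\subsection{Static DB Schemas}

\begin{definition}
A \emph{static DB schema} $\langle\Sigma,T\rangle$ has finitely many \emph{basic} sorts: id sorts, value sorts, and the \emph{numeric} sort of linear arithmetic. The signature $\Sigma$ adds to that of arithmetic a finite set $\Sigma^{DB}$ of constants, unary functions and relations. All arguments of these functions and relations have id sorts, and each basic sort has a constant $\nullv$. The theory $T$ consists of linear arithmetic and, for each function $f\in\Sigma^{DB}$, the axiom
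\begin{equation}\label{eq:undef}
\forall z\,(z=\nullv\leftrightarrow f(z)=\nullv).
\end{equation}
A \emph{DB instance} is a model of $T$ whose id sorts are finite.
\end{definition}

We call the id and value sorts \emph{symbolic}. The functions may form cycles among the id sorts.

\subsection{RAB Transitions}\label{sec:trans}

The working memory has finitely many further sorts, the \emph{memory sorts}, whose elements are called \emph{indexes}. They carry only equality, and $T$ does not mention them. A state is a value for $\uv=(\ux,\ua)$, where $\ux$ are variables of basic sorts and $\ua$ are \emph{arrays}, that is, function variables from a memory sort to a basic sort. The only terms of a memory sort are therefore variables.

We use three classes of formulae. Here $\ue,\ui$ are possibly empty tuples of index variables, and $\varphi,\psi$ are quantifier-free.
\begin{itemize}
\item A \emph{state formula} is a finite disjunction of formulae $\exists\ue\,\varphi(\ue,\uv)$.
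\item A \emph{$\forall$-formula} is a finite conjunction of formulae $\forall\ui\,\psi$. It may have any free variables.
\item An \emph{$\exists\forall$-formula} is a finite disjunction of formulae $\exists\uz\,\Phi$, where $\Phi$ is a $\forall$-formula and $\uz$ are individual variables of any sorts.
\end{itemize}
Up to equivalence, the negation of a state formula is a $\forall$-formula, and $\exists\forall$-formulae are closed under conjunction.

\begin{definition}
An \emph{RAB} $\cS$ consists of a static DB schema, a working memory, an initial formula $\iota(\uv)=\bigwedge_i x_i=c_i\wedge\bigwedge_j a_j=\lambda y.c'_j$ with constants $c_i,c'_j$, and a finite disjunction $\tau(\uv,\uv')$ of \emph{transitions}
\[
\exists\ue_0,\ud\,\Big(\gamma\wedge(\forall k\,\gamma_u)\wedge\bigwedge_i x'_i=F_i\wedge\bigwedge_j a'_j=\lambda y.G_j\Big).
\]
Here $\ue_0,k,y$ are index variables and $\ud$ have basic sorts. The formulae $\gamma(\ue_0,\ud,\uv)$ and $\gamma_u(k,\ue_0,\ud,\uv)$ are quantifier-free, and the terms $F_i(\ue_0,\ud,\uv)$ and $G_j(y,\ue_0,\ud,\uv)$ are case-defined. The conjunct $\forall k\,\gamma_u$, which may be absent, is the \emph{universal guard}.
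\end{definition}

\begin{example}\label{ex:basket}
A catalogue has an id sort of items and a numeric function $\mathit{price}$. A basket is an array $a$ of items, initially $\nullv$ everywhere. Its only transition stores a cheap item that is not yet in the basket:
\[
\exists e,d\,\big(d\neq\nullv\wedge\mathit{price}(d)\le 100\wedge(\forall k\;a(k)\neq d)\wedge a'=\lambda y.(\mathsf{if}\ y=e\ \mathsf{then}\ d\ \mathsf{else}\ a(y))\big).
\]
\end{example}

\runin{Empty memory sorts.}
We allow a memory sort to be empty, as may happen to the substructure generated in the proof of \cite[Theorem~3]{RAB22}. Alternatively, one can require non-empty sorts and let each transition bind a variable, possibly unused, of every memory sort. Every tuple at which we instantiate is then taken to contain such variables, and all our proofs apply unchanged. Remark~\ref{rem:empty} shows that Theorem~\ref{thm:inv} fails if neither convention is adopted.

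\section{Parameterized Safety Verification}\label{sec:safety}

Fix an RAB $\cS$ and a state formula $\upsilon$ that describes the unsafe states. Put
\[
R_n:=\iota(\uv^0)\wedge\tau(\uv^0,\uv^1)\wedge\dots\wedge\tau(\uv^{n-1},\uv^n).
\]
The system is \emph{unsafe} if some $R_n\wedge\upsilon(\uv^n)$ can be satisfied over a DB instance, and \emph{safe} otherwise. The verification procedure is built from two operations.

\runin{Instantiation.}
For a $\forall$-formula $\Phi$ and index variables $\ue$, let $\Phi[\ue]$ result from replacing each conjunct $\forall\ui\,\psi$ by the conjunction of all its well-sorted instances at variables of $\ue$. This formula is quantifier-free and is implied by $\Phi$.

\begin{lemma}\label{lem:inst}
Let $\Phi$ be a $\forall$-formula whose free index variables are among $\ue$. If $\Phi[\ue]$ is satisfiable, so is $\Phi$.
\end{lemma}

\begin{proof}
In a model of $\Phi[\ue]$, delete the indexes that are not values of $\ue$, and restrict the arrays. This affects neither $T$ nor $\Phi[\ue]$. The instances now exhaust the range of the quantifiers, so $\Phi$ holds.
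\end{proof}

\runin{Covers in the presence of memory.}
Memory enters a quantifier-free formula $\chi$ only through index equalities $e=e'$ and reads $a(e)$. To eliminate basic variables $\ud$, one treats both as parameters. Precisely, for each truth assignment $\delta$ to the index equalities of $\chi$, substitute these truth values, regard the reads as variables, and take a cover $\theta_\delta$ of the resulting $\Sigma$-formula $\exists\ud\,\chi_\delta$. Put $\theta:=\bigvee_\delta(\delta\wedge\theta_\delta)$, where $\delta$ is read as a conjunction of literals.

Then $\chi$ implies $\theta$, and \eqref{eq:cover} holds even when $\rho$ contains indexes and arrays, by Ackermann's device \cite{Ack54}. Indeed, let $\cM$ be a model of $\delta\wedge\theta_\delta\wedge\rho$. Replace the index equalities of $\rho$ by their truth values in $\cM$. Conjoin $a(e)=a(e')$ for any two reads of $\chi\wedge\rho$ such that $e=e'$ holds in $\cM$, and apply \eqref{eq:cover} to $\theta_\delta$. By the added equations, the resulting values of the reads extend to arrays on the indexes of $\cM$, and this gives a model of $\chi\wedge\rho$. So $\theta$ is a cover of $\exists\ud\,\chi$.

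\runin{Safety verification procedure.}
The \emph{exact preimage} of a state formula $P$ is $\Pre(P):=\exists\uv'\,(\tau(\uv,\uv')\wedge P(\uv'))$. Take a transition and a disjunct $\exists\ue_1\,\varphi$ of $P$, and let $\ue=\ue_0\ue_1$. Obtain $\varphi^*$ from $\varphi$ by simultaneously replacing each $x_i$ by $F_i$ and each read $a_j(e)$ by $G_j(e,\ue_0,\ud,\uv)$. Then
\[
\Gamma:=\gamma\wedge(\forall k\,\gamma_u)\wedge\varphi^*
\]
is a $\forall$-formula, and $\Pre(P)$ is equivalent to $\bigvee\exists\ue,\ud\;\Gamma$, where the disjunction runs over all transitions and all disjuncts of $P$. The \emph{approximate preimage} is the state formula
\[
\APre(P):=\bigvee\exists\ue\;\theta,\qquad\text{where $\theta$ is a cover of $\exists\ud\;\Gamma[\ue]$.}
\]
This is the operator $\mathit{InstPre}$ of \cite{RAB22} followed by its operator $\mathsf{Covers}$. The procedure \breach{} iterates it:
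\begin{center}
\begin{tabular}{rl}
\hline
1 & $P\leftarrow\upsilon$;\quad $B\leftarrow\bot$\\
2 & \textbf{while} $P\wedge\neg B$ is satisfiable \textbf{do}\\
3 & \quad\textbf{if} $\iota\wedge P$ is satisfiable \textbf{then return} \unsafe\\
4 & \quad $B\leftarrow B\vee P$;\quad $P\leftarrow\APre(P)$\\
5 & \textbf{return} $(\safe,B)$\\
\hline
\end{tabular}
\end{center}
An \unsafe{} answer comes with the sequence of transitions that produced a disjunct of $P$ consistent with $\iota$. We write $P_0:=\upsilon$ and $P_{n+1}:=\APre(P_n)$ for the successive values of $P$.

\begin{example}
In Example~\ref{ex:basket}, let $\upsilon$ be $\exists i,j\,(i\neq j\wedge a(i)=a(j)\neq\nullv)$. The guard is instantiated at $e,i,j$, which rules out $e=i$ and $e=j$. Thus $P_1$ says that $a(i)=a(j)\neq\nullv$ for some pairwise distinct $e,i,j$. It implies $\upsilon$, and the answer is \safe.
\end{example}

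All three theorems rest on the following lemma.

\begin{lemma}\label{lem:transfer}
Let $P$ be a state formula.
\begin{enumerate}
\item[(i)] $\Pre(P)$ implies $\APre(P)$.
\item[(ii)] Let $\Phi$ be a $\forall$-formula, and suppose that $\Phi$ has no free index variables or that $\cS$ has no universal guards. If $\Phi\wedge\APre(P)$ is satisfiable, so is $\Phi\wedge\Pre(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to compare $\exists\ue,\ud\,\Gamma$ with the corresponding disjunct $\exists\ue\,\theta$. For (i), $\Gamma$ implies $\Gamma[\ue]$, which implies $\theta$.

For (ii), assume that $\ue,\ud$ do not occur in $\Phi$, and let $\uj$ consist of $\ue$ and the free index variables of $\Phi$. Either $\uj=\ue$ or $\Gamma$ is quantifier-free, so in both cases $\Gamma[\uj]=\Gamma[\ue]$. If $\Phi\wedge\theta$ is satisfiable, then so are, in turn,
\begin{align*}
&\Phi[\uj]\wedge\theta &&\text{because $\Phi$ implies $\Phi[\uj]$,}\\
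&\Phi[\uj]\wedge\Gamma[\uj] &&\text{by \eqref{eq:cover} with $\rho=\Phi[\uj]$,}\\
&\Phi\wedge\Gamma &&\text{by Lemma~\ref{lem:inst} applied to $\Phi\wedge\Gamma$.}\qedhere
\end{align*}
\end{proof}

\begin{remark}
Taking $\Phi=\neg Q$ for a state formula $Q$ shows that $\APre(P)$ is the strongest state formula implied by $\Pre(P)$. In particular, up to equivalence, the $P_n$ do not depend on how state formulae are written or on how covers are computed.
\end{remark}

\runin{Meta-properties.}
We use the terminology of \cite{RAB22}.

\begin{definition}
A procedure is \emph{effective} if each of its steps is computable. It is \emph{partially sound} if it answers \safe{} only for safe systems, and \emph{sound} if, in addition, it answers \unsafe{} only for unsafe ones. It is \emph{complete} if it answers \unsafe{} for every unsafe system.
\end{definition}

\begin{theorem}\label{thm:partial}
\breach{} is effective, partially sound and complete for RABs.
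\end{theorem}

\begin{theorem}\label{thm:sound}
\breach{} is effective, sound and complete for RABs without universal guards. It is thus a semi-decision procedure for their unsafety.
\end{theorem}

Partial soundness and completeness come from part (i) of Lemma~\ref{lem:transfer}, and soundness from part (ii). The appendix gives these deductions, together with the constructions needed for effectiveness.

\section{Safety Universal Invariants}

With universal guards, an \unsafe{} answer may be spurious. This cannot happen when safety has a certificate of the following kind.

\begin{definition}
A \emph{safety universal invariant} for $(\cS,\upsilon)$ is a $\forall$-formula $\phi(\uv)$ such that (a)~$\iota$ implies $\phi$; (b)~$\phi(\uv)\wedge\tau(\uv,\uv')$ implies $\phi(\uv')$; and (c)~$\phi\wedge\upsilon$ is unsatisfiable.
\end{definition}

\begin{theorem}\label{thm:inv}
If $\phi$ is a safety universal invariant for $(\cS,\upsilon)$, then $T\models P_n\to\neg\phi$ for all $n\ge0$.
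\end{theorem}

\begin{proof}
By (c), $\phi\wedge P_0$ is unsatisfiable. If $\phi\wedge P_n$ is unsatisfiable, then so is $\phi\wedge\Pre(P_n)$, by (b). Since $\phi$ has no free index variables, Lemma~\ref{lem:transfer}(ii) shows that $\phi\wedge P_{n+1}$ is unsatisfiable.
\end{proof}

\begin{corollary}
If $(\cS,\upsilon)$ has a safety universal invariant, \breach{} never answers \unsafe.
\end{corollary}

\begin{proof}
By (a) and Theorem~\ref{thm:inv}, no $\iota\wedge P_n$ is satisfiable.
\end{proof}

\begin{remark}\label{rem:empty}
Suppose that sorts must be non-empty and that no unused index variable is added. Let $\iota$ be $x=0\wedge a=\lambda y.0$, let $\tau$ be $(\forall k\;a(k)=1)\wedge x'=1\wedge a'=\lambda y.a(y)$, and let $\upsilon$ be $x=1$. Then $\forall i\,(x=0\wedge a(i)=0)$ is a safety universal invariant. But the guard has no instances, so $P_1$ is valid and the conclusion of Theorem~\ref{thm:inv} fails. Either convention of Section~\ref{sec:trans} removes the problem. If the memory may be empty, the system is unsafe. If the transition binds an unused $e$, then $P_1$ becomes $\exists e\;a(e)=1$.
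\end{remark}

\section{Conclusions}

The invariant theorem for RABs and the soundness theorem without universal guards are two applications of one transfer of satisfiability, Lemma~\ref{lem:transfer}(ii). Its proof uses no particular axiom of $T$, so Theorem~\ref{thm:inv} holds over any theory of the basic sorts that has covers. The form of static DB schemas matters only for constructing covers, deciding the tests, and passing to finite databases. Like the original theorems, ours do not assert termination on safe systems, and our constructions are not designed for efficiency.

\appendix
\section{Appendix}

We first prove two known facts about static DB schemas \cite{MSCS20,JAR21,JAR22} directly, and then Theorems~\ref{thm:partial} and~\ref{thm:sound}.

\subsection{Results on Static DB Schemas}

\begin{lemma}\label{lem:finite}
Satisfiability of $\exists\forall$-formulae is decidable, and every satisfiable one can be satisfied over a DB instance.
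\end{lemma}

\begin{proof}
Treat the disjuncts separately and drop their existential quantifiers. We are left with a $\forall$-formula $\Phi$. Let $\ue$ list the free index variables, including those just dropped. By the proof of Lemma~\ref{lem:inst}, we need only consider models whose indexes are the values of $\ue$. In these, $\Phi$ is equivalent to $\chi:=\Phi[\ue]$.

Given such a model of $\chi$, keep its numbers and indexes. In each symbolic sort, keep the values of the constants, of the free variables and of all subterms of $\chi$, and one element other than $\nullv$ if there is any. Discard the rest and restrict the relations. Whenever a function or an array sends a retained element to a discarded one, redirect it to a retained element other than $\nullv$. Such an element exists because the discarded one is not $\nullv$. The axioms~\eqref{eq:undef} remain true, and the terms of $\chi$ keep their values. We obtain a model whose non-numeric sorts have computably bounded size; in particular, it is over a DB instance.

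To decide satisfiability, enumerate the finitely many interpretations, within this bound, of the non-numeric sorts and of the symbols and variables that do not involve numbers. For each of them, $\chi$ and the axioms~\eqref{eq:undef} become a quantifier-free formula of linear arithmetic. Its unknowns are the numeric variables, the numeric constants of $\Sigma^{DB}$, and the finitely many entries of the number-valued functions and arrays. Its satisfiability is decidable.
\end{proof}

\begin{lemma}\label{lem:covers}
For every quantifier-free $\Sigma$-formula $\chi$, a cover of $\exists\ud\,\chi$ exists and can be computed.
\end{lemma}

\begin{proof}
Call the variables to be eliminated \emph{bound}. A term is \emph{simple} if it is a bound variable or contains none. A \emph{definition} is an equation $f(w)=s$ with $f\in\Sigma^{DB}$, $w$ bound and $s$ simple. A literal is \emph{flat} if it is a definition, or if no bound variable occurs in it below a function of $\Sigma^{DB}$. By repeatedly naming terms $f(w)$ with new bound variables, and then passing to disjunctive normal form, we may assume that $\chi$ is a conjunction of flat literals. We use induction on the number of symbolic bound variables.

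\runin{Construction.}
Let $\Theta$ consist of the symbolic terms that are bound variables, constants $\nullv$, or simple terms of $\chi$. Splitting cases, we may assume that $\chi$ contains $s=s'$ or $s\neq s'$ for any two distinct terms $s,s'\in\Theta$ of the same sort. If $\chi$ equates a bound variable $w\in\Theta$ with another term $s\in\Theta$, substitute $s$ for $w$. All literals stay flat, and the induction hypothesis applies.

Otherwise, $\chi$ says that each bound variable in $\Theta$ differs from all other terms of its sort in $\Theta$, including $\nullv$. Add to $\chi$ the following consequences of it:
\begin{equation}\label{eq:added}
\begin{aligned}
&s\neq\nullv &&\text{for each definition $f(w)=s$ in $\chi$,}\\
&s=s' &&\text{for any two definitions $f(w)=s$ and $f(w)=s'$ in $\chi$.}
\end{aligned}
\end{equation}
Test $\chi$ by Lemma~\ref{lem:finite}. If it is unsatisfiable, $\bot$ is a cover. If it is satisfiable, delete the literals that contain a symbolic bound variable, and call the rest $\chi_0$. The remaining bound variables $\uu$ are numeric, so they occur below no symbol of $\Sigma^{DB}$. Arithmetic quantifier elimination, with the DB terms as parameters, therefore gives a quantifier-free $\theta$ equivalent to $\exists\uu\,\chi_0$. Clearly $\chi$ implies $\theta$.

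\runin{Verification of \eqref{eq:cover}.}
Take a model of $\theta\wedge\rho$, and choose values of $\uu$ that satisfy $\chi_0$. Give each symbolic bound variable a new element of its own as value. Also add one more new element to each symbolic sort, so that every basic sort has an element other than $\nullv$. The terms of $\Theta$ now satisfy the literals chosen in the case split. As $\chi$ is satisfiable, they satisfy all its equalities and disequalities between terms of $\Theta$. Each literal~\eqref{eq:added} is of this kind or belongs to $\chi_0$, and so it holds.

For each definition $f(w)=s$ in $\chi$, let $f$ send the value of $w$ to that of $s$. By~\eqref{eq:added}, this is unambiguous and the image is not $\nullv$. Give the functions any values other than $\nullv$ on their remaining new arguments. The axioms~\eqref{eq:undef} then hold.

Let a relation $r$ hold of a tuple with a new entry exactly when that tuple is the value of $\us$ for some conjunct $r(\us)$ of $\chi$. Every conjunct $\neg r(\us')$ with a bound variable is then true. Otherwise $\us'$ would have the same value as some such $\us$, the case split would force $\us=\us'$, and $\chi$ would be unsatisfiable.

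We have built a model of $\chi$. Nothing has changed on the old elements, so the quantifier-free formula $\rho$ still holds.
\end{proof}

\subsection{Results from Section~\ref{sec:safety}}

\noindent\textbf{Theorem~\ref{thm:partial}.} \emph{\breach{} is effective, partially sound and complete for RABs.}

\begin{proof}
\emph{Effectiveness.} Lines 2 and 3 test $\exists\forall$-formulae, so Lemma~\ref{lem:finite} applies. Line 4 is computable by Lemma~\ref{lem:covers}.

\emph{Partial soundness.} Suppose that the loop ends with $P=P_n$. Then $B=\bigvee_{m<n}P_m$ is inconsistent with $\iota$, and each of $P_0,\dots,P_n$ implies $B$. In particular $\upsilon$ implies $B$. By Lemma~\ref{lem:transfer}(i), $\Pre(B)$ implies $\bigvee_{m<n}P_{m+1}$, and hence $B$. So a run that ends in $\upsilon$ lies entirely in $B$, and cannot start in $\iota$.

\emph{Completeness.} Suppose that $R_n\wedge\upsilon(\uv^n)$ holds over a DB instance. By Lemma~\ref{lem:transfer}(i) and induction on $m\le n$, the state $\uv^{n-m}$ satisfies $P_m$. Thus $\iota\wedge P_n$ is satisfiable. The procedure cannot answer \safe, so it answers \unsafe{} at the latest when $P=P_n$.
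\end{proof}

\noindent\textbf{Theorem~\ref{thm:sound}.} \emph{\breach{} is effective, sound and complete for RABs without universal guards. It is thus a semi-decision procedure for their unsafety.}

\begin{proof}
It remains to show that $\cS$ is unsafe if some $\iota\wedge P_n$ is satisfiable. We claim that $R_m\wedge P_{n-m}(\uv^m)$ is satisfiable for $m=0,\dots,n$. For $m=0$ this is the hypothesis. Suppose that it holds for some $m<n$. Write $R_m$ as a disjunction of formulae $\exists\uz\,\Phi$, with $\Phi$ a $\forall$-formula. For one of them, $\Phi\wedge\APre(P_{n-m-1})(\uv^m)$ is satisfiable. As there are no universal guards, Lemma~\ref{lem:transfer}(ii) lets us replace $\APre$ by $\Pre$. By the definition of $\Pre$, it follows that $R_{m+1}\wedge P_{n-m-1}(\uv^{m+1})$ is satisfiable.

For $m=n$, the claim says that the $\exists\forall$-formula $R_n\wedge\upsilon(\uv^n)$ is satisfiable. By Lemma~\ref{lem:finite}, it can be satisfied over a DB instance.
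\end{proof}

\end{document}
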